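# Randomized Smoothing without Injected Noise as a Global Optimizer in High Dimension

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study whether an SPSA-type algorithm can find a global minimum by its own randomness, with exact measurements and no injected noise. We consider near-convex functions that are weakly coupled sums of many generic low-dimensional terms, in unknown orthonormal coordinates. Such functions can have exponentially many local minima even after smoothing. We prove that two-measurement Gaussian smoothing with a fixed step locates the global minimum in polynomially many measurements. It locates all but a small fraction of the blocks of variables in linearly many. The reason is that in high dimension the error of the gradient estimate acts as thermal noise. Both the dimension and the kernel matter: in dimension one the same algorithm can select a wrong minimum, and with Bernoulli perturbations it can be trapped in every dimension.**

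## I. Introduction

Randomized smoothing [1] and simultaneous perturbation stochastic approximation (SPSA) [2] estimate a gradient from two function values taken along a random direction. They were designed for local optimization. It is classical that injecting slowly decreasing noise turns stochastic approximation into simulated annealing, which converges globally [3], [4].

Maryak and Chin [5] argued that SPSA needs no injection, because the error of its gradient estimate already supplies the noise. Minin and Vakhitov [6] found the justification unclear and the effect difficult to reproduce. They studied near-convex functions, that is, sums of a strongly convex function and a bounded corruption, and explained global behavior by smoothing. Their bounds place the estimates near the minimum of the convex part. They do not say which local minimum of the actual function is selected.

Later work leaves this question open. In [7] annealing is obtained from noise in the measurements. In [8] the fluctuations of SPSA are described by an effective temperature in a diffusion approximation. With exact measurements there is a real obstacle: the size and shape of the noise depend on the current point. Such noise need not favor the deepest minimum [9], [10].

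Here we show that high dimension removes the obstacle. Let the variables form $m$ weakly coupled blocks. The measured difference is a sum of $m$ contributions, so each block receives almost isotropic noise whose level hardly depends on its own position. For the algorithm of [6] with the Gaussian kernel and fixed step $\eta/m$, we prove the following.

- For large $m$ and small $\eta$, at every iteration after the first $me^{C/\eta}$, each block is close to its globally optimal value with probability at least $1-e^{-c/\eta}$ (Theorem 1). Taking $\eta$ of order $1/\ln m$ makes all blocks correct in polynomial time.
- For $m=1$ the same algorithm can concentrate at a non-global minimum as the step tends to zero (Theorem 2).
- With the $\pm1$ perturbations of classical SPSA, the algorithm can be trapped forever, for every $m$ (Theorem 3).

To our knowledge, Theorem 1 is the first proof that an unmodified two-measurement algorithm with exact measurements selects the global minimum among local minima that survive smoothing.

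Some structure is necessary, since a bounded corruption can hide a well in any of exponentially many places. The structure assumed here arises in patchwise image registration. There a block is the displacement of one patch, its term is a matching cost plus a quadratic prior, and the coupling is a weak penalty on differences between neighbors.

The proof uses the Freidlin–Wentzell description of transitions between critical points [9] and the barrier heights of annealing theory [11]. The new difficulty is that the blocks set their own temperature, and an oscillating temperature can drive particles uphill [12]. We show that the temperature cannot change appreciably without a definite decrease of the cost, so it changes only a bounded number of times.

## II. Problem Setting

Let $q=rm$ and write $x=(x_1,\dots,x_m)\in\mathbb R^q$ with $x_i\in\mathbb R^r$. We minimize

$$f(x)=\sum_{i=1}^mV_i(x_i)+W(x),\qquad V_i(x_i)=\tfrac12\langle A_ix_i,x_i\rangle+v_i(x_i).\tag{1}$$

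The coupling $W$ is any $C^1$ function with $\|\nabla_{x_i}W\|\le w\le1$ for all $i$. If $W$ is bounded, then $f$ is near-convex in the sense of [6].

Only exact values of $f$ are available. The algorithm below commutes in law with rotations and translations, so (1) need only hold in some unknown orthonormal coordinates.

### A. Averaging Kernel

Fix $b>0$ and let $u=(u_1,\dots,u_m)$ be a standard Gaussian vector. Put

$$f_b(x)=Ef(x+bu),\qquad U_i(x_i)=\tfrac12\langle A_ix_i,x_i\rangle+Ev_i(x_i+bu_i),\qquad F(x)=\sum_iU_i(x_i).$$

Let $\theta_*$ be any global minimizer of $f_b$. Corollary 1 will pass to the global minimizer of $f$ itself.

### B. Properties of the Corruption

Fix $0<\mu\le L$ and $0<\gamma<1$. Let $\mathcal V_\gamma$ be the class of functions $U(x)=\frac12\langle Ax,x\rangle+v(x)$ on $\mathbb R^r$ with the following properties.

- **(A1)** $\mu I\preceq A\preceq LI$; the quantities $|v|$, $\|\nabla v\|$, $\|\nabla^2v\|$ are at most $L$; and $\nabla^2v$ is $L$-Lipschitz.
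- **(A2)** $\|\nabla U(x)\|+\sigma_{\min}(\nabla^2U(x))\ge\gamma$ for all $x$, where $\sigma_{\min}$ is the least singular value.
- **(A3)** The values of $U$ at distinct critical points differ by at least $\gamma$.

Conditions (A2) and (A3) quantify the generic property of being a Morse function with distinct critical values.

**Assumption.** Every $V_i$ satisfies (A1), every $U_i$ belongs to $\mathcal V_\gamma$, and at least $\gamma m$ of the $U_i$ have more than one critical point.

The terms may all be different. We write $z_i^*$ for the global minimizer of $U_i$.

Since $\|\nabla U(x)\|\ge\mu\|x\|-L$, we have $\|\nabla U\|\ge1$ outside the ball of radius $R_1=(L+1)/\mu$. The critical points are nondegenerate and finite in number. Under $C^2$-small perturbations they move continuously and no new ones appear. By the Arzelà–Ascoli theorem, $\mathcal V_\gamma$ is therefore compact for $C^2$ convergence on bounded sets. So is its subset of functions with more than one critical point.

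## III. Algorithm

Start from $\hat\theta_0$ with $\|\hat\theta_{0,i}\|\le R_0$ for all $i$. With independent standard Gaussian vectors $u^n$, set

$$\hat\theta_{n+1}=\hat\theta_n-\alpha\,y(\hat\theta_n,u^n)\,u^n,\qquad y(x,u)=\frac{f(x+bu)-f(x-bu)}{2b},\qquad\alpha=\frac\eta m.\tag{2}$$

This is the two-sided algorithm of [6] with one sample per iteration.

Below, $E_n$ denotes conditional expectation given the past. Positive constants $c,C$ may change from line to line. They may depend on $r,\mu,L,\gamma,b,R_0$ and on parameters fixed in a lemma, but never on $m$, $\eta$ or $n$.

We use three standard facts about the sub-Gaussian norm $\psi_2$ and the sub-exponential norm $\psi_1$ [13], [14].

- A centered $B$-Lipschitz function of $u$ has variance at most $B^2$ and $\psi_2$-norm at most $CB$.
- $\|\xi\xi'\|_{\psi_1}\le\|\xi\|_{\psi_2}\|\xi'\|_{\psi_2}$.
- If a martingale starts at zero and has $\ell$ increments of conditional $\psi_1$-norm at most $B$, its maximum exceeds $t$ with probability at most $\exp(-c\min\{t^2/(\ell B^2),t/B\})$.

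### A. Properties of the algorithm

Put $\varrho(x)=(1+\|x\|^2/m)^{1/2}$. The function $y(x,\cdot)$ is odd, and its gradient is $\frac12(\nabla f(x+bu)+\nabla f(x-bu))$. Hence

$$\|\nabla_{u_i}y\|\le C(1+\|x_i\|),\qquad\|y\|_{\psi_2}\le C\sqrt m\,\varrho(x).\tag{3}$$

Gaussian integration by parts gives

$$\|E[yu_i]-\nabla U_i(x_i)\|\le w.\tag{4}$$

Define the noise level $s(x)\ge0$ by

$$s(x)^2=\frac1m\sum_iE\Big(\frac{V_i(x_i+bu_i)-V_i(x_i-bu_i)}{2b}\Big)^2.$$

When $W=0$ this equals $Ey^2/m$. The variance bound for Lipschitz functions therefore gives

$$s(x)\le C\varrho(x),\qquad|s(x)-s(x')|\le\frac{2L\|x-x'\|}{\sqrt m},\qquad\big|(Ey^2/m)^{1/2}-s(x)\big|\le w.\tag{5}$$

**Lemma 1.** There is a constant $s_->0$ such that $s(x)\ge s_-$ for all $x$. Moreover, for $U\in\mathcal V_\gamma$ with global minimizer $z^*$ and all $x,x'\in\mathbb R^r$,

$$U(x)-U(z^*)\ge c\|x-z^*\|^2,\tag{6}$$

$$U(x')-U(x)+c\|x'-x\|^2\le C\Big(\|\nabla U(x)\|^2+\|\nabla U(x')\|^2+\mathbf 1\big\{\|x\|\le R_1,\ U(x')\ge U(x)+\tfrac\gamma2\big\}\Big).\tag{7}$$

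The constants in (6) and (7) do not depend on $b$.

**Proof.** Consider a term of $s^2$ for which $U_i$ has several critical points. By Bessel's inequality it is at least $\|\nabla U_i(x_i)\|^2$, hence at least one when $\|x_i\|\ge R_1$. If it vanished at $x_i$, then $V_i$, and so $U_i$, would be symmetric about $x_i$. A critical point other than $x_i$ would have a mirror image with the same value, contrary to (A3). The term is continuous in $(V_i,x_i)$, so compactness bounds it below uniformly. There are at least $\gamma m$ such terms, which gives $s_-$.

Let $z(x)$ be a critical point nearest to $x$. Both (6) and the bound $\|x-z(x)\|\le C\|\nabla U(x)\|$ hold near the relevant critical points by (A2), for large $x$ by (A1), and elsewhere by compactness. It follows that $|U(x)-U(z(x))|\le C\|\nabla U(x)\|^2$.

Put $z=z(x)$, $z'=z(x')$ and $G=\|\nabla U(x)\|^2+\|\nabla U(x')\|^2$. The left side of (7) is at most

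$$\big[U(z')-U(z)+2c\|z'-z\|^2\big]+CG.$$

If $z'=z$ or $U(z')<U(z)$, the bracket is nonpositive for small $c$, by (A3). Otherwise $U(z')\ge U(z)+\gamma$. In that case either $G$ exceeds a positive constant or the indicator equals one, and the bracket is bounded. ∎

**Lemma 2.** There are $c_1,C_1>0$ such that for $\eta\le c_1$ and all $m,n,i$ and $R>0$,

$$P\{\varrho(\hat\theta_n)^2+\|\hat\theta_{n,i}\|^2\ge R^2\}\le(C_1/R^2)^{c_1/\eta}.$$

These constants do not depend on $\gamma$.

**Proof.** Let $a_n=(1,\hat\theta_n/\sqrt m,\hat\theta_{n,i})$, $Q_n=\|a_n\|^2$, $d=a_{n+1}-a_n$ and $\nu=\|d\|/\|a_n\|$. For $p=c_1/\eta\ge1$, Taylor's formula gives

$$Q_{n+1}^p\le Q_n^p\big(1+2p\langle a_n,d\rangle/Q_n+2p^2\nu^2e^{2p\nu}\big).$$

By (4) and (A1), $E_n\langle a_n,d\rangle\le\alpha(C-\mu Q_n/2)$. By (3), $\nu$ has conditional $\psi_1$-norm at most $C\alpha\sqrt m$. For small $c_1$ this gives $E_n\,p^2\nu^2e^{2p\nu}\le Cp^2\alpha^2m=Cc_1p\alpha$. Decreasing $c_1$ if necessary,

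$$E_nQ_{n+1}^p\le Q_n^p\big(1-\tfrac\mu2p\alpha+Cp\alpha/Q_n\big)\le\big(1-\tfrac\mu4p\alpha\big)Q_n^p+p\alpha\,C^p.$$

Thus $EQ_n^p\le C_1^p$ for all $n$, and Markov's inequality applies. ∎

Put $\bar F=F/m$, $g=\|\nabla F\|/\sqrt m$ and $\ell=\lfloor1/(8L\alpha)\rfloor$.

**Lemma 3.** For every $R$ and $\zeta\in(0,1)$ there is $c_2>0$ with the following property. If $w,\eta\le c_2$ and $\varrho(\hat\theta_n)\le R$, then with conditional probability at least $1-e^{-c_2m/\eta}$,

$$\max_{j\le\ell}\|\hat\theta_{n+j}-\hat\theta_n\|/\sqrt m\le g(\hat\theta_n)/L+\zeta,\tag{8}$$

$$\bar F(\hat\theta_{n+\ell})\le\bar F(\hat\theta_n)-g(\hat\theta_n)^2/(36L)+\zeta.\tag{9}$$

**Proof.** Write $g=g(\hat\theta_n)$ and $t=\ell\alpha\in[1/(16L),1/(8L)]$. Define $\xi_j$ by

$$\hat\theta_{n+j}-\hat\theta_n=-\alpha\sum_{l<j}\nabla F(\hat\theta_{n+l})+\sqrt m\,\xi_j.$$

Stop when the displacement first exceeds $(g/L+1)\sqrt m$. Up to that moment, $\xi_j$ is a martingale plus a vector of norm at most $tw$. By (3), the increments of the martingale along any unit vector have $\psi_1$-norm at most $C\alpha$.

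Fix a small $\delta>0$, and apply the martingale bound on a $\frac12$-net of the unit sphere with at most $5^q$ points. For small $w$ we get $\max_j\|\xi_j\|\le\delta$, except with probability $5^qe^{-c\delta^2m/\eta}$. For small $\eta$ this probability has the required form.

On this event let $d$ be the largest displacement divided by $\sqrt m$. Since $\nabla F$ is $2L$-Lipschitz, $d\le t(g+2Ld)+\delta$, so $d\le\frac43(tg+\delta)$. Hence the stopping does not occur, and (8) holds.

The final displacement differs from $-t\nabla F(\hat\theta_n)$ by at most $\sqrt m\,(tg+4\delta)/3$. So the change of $\bar F$ is at most

$$-\tfrac23tg^2+\tfrac{16}9Lt^2g^2+C\delta\le-\tfrac49tg^2+C\delta.$$

This gives (9). ∎

### B. Behavior of a few blocks

**Definition.** An adapted sequence $X_n$ is a *$\lambda$-chain* for $U$, with step $\alpha$ and temperature $T$, if $T\le\lambda$, $\alpha\le\lambda T$, and whenever $\|X_n\|\le1/\lambda$ the increment $\Delta=X_{n+1}-X_n$ satisfies

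$$\|E_n\Delta+\alpha\nabla U(X_n)\|\le\lambda\alpha,\quad\|E_n\Delta\Delta^{\mathsf T}-2\alpha TI\|\le\lambda\alpha T,\quad E_n\|\Delta\|^3e^{\|\Delta\|/(\lambda T)}\le\lambda\alpha T^2.\tag{10}$$

Such a chain need not be Markov or reversible. It is essential in the next lemma that the tolerance $\lambda$ does not shrink with $T$.

**Lemma 4.** There is a constant $H_0$ such that for all $k\ge1$, $R>0$, $H\ge H_0$ and $\delta\in(0,\gamma]$ there is $\lambda>0$ with the following property. Let $U$ be a sum of $k$ functions from $\mathcal V_\gamma$ in separate variables, and let $X_n$ be a $\lambda$-chain for $U$ with $\|X_0\|\le R$. Then:

(a) $P\{U(X_n)\ge U(X_0)+H+4\text{ for some }n\le e^{H/T}/\alpha\}\le e^{-1/T}$.

(b) If $k=1$ and $e^{H_0/T}\le n\alpha\le e^{H/T}$, then $P\{U(X_n)\ge\min U+\delta\}\le e^{-\delta/(4T)}$.

**Proof.** Let $H_0-1$ bound the oscillation of all functions from $\mathcal V_\gamma$ on the ball of radius $R_1$.

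It suffices to treat one fixed $U$, with the thresholds $H+4$ and $\delta$ in the two events lowered to $H+3$ and $\delta/2$. Indeed, if $U'$ is close to $U$, a $\lambda/2$-chain for $U'$ is a $\lambda$-chain for $U$. By uniform coercivity, the original events for $U'$ are contained in the modified events for $U$. Compactness then gives a common $\lambda$.

Let $z_1,\dots,z_K$ be the critical points of $U$, and let $h_j=U(z_j)$. Put $\kappa=\delta/(100K)$ and $\Lambda=e^{\kappa/T}$. We will choose finitely many paths, then a small $\rho$, then a large $\tau$, and finally $\lambda$. We call $n\alpha$ the time.

*Step 1: a graph on the critical points.* Every gradient descent trajectory of $U$ converges to a critical point. Every set $\{U<h\}$ has finitely many components, since each contains a local minimum.

For each $i$, and each component of $\{U<h_i\}$ whose closure contains $z_i$, construct a path $\psi$ as follows. Move at unit speed along a very short segment from $z_i$ to a point of the component. Follow gradient descent until very close to its limit $z_j$, and finish along a segment to $z_j$. Join $i$ and $j$ by an edge.

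The path meets critical points only at its ends, and its action

$$\mathcal I(\psi)=\tfrac14\int\|\dot\psi+\nabla U(\psi)\|^2dt$$

can be made at most $\kappa/2$. The reversed path has action $\mathcal I(\psi)+h_i-h_j$.

We claim that critical points in the same component of $\{U<h\}$ are joined in the graph through vertices of height less than $h$. Use induction on the number of critical values below $h$, and let $h'$ be the largest of them. To each $x\in\{U<h\}$ assign the component of its descent limit in the subgraph of heights at most $h'$. It is enough to show that this assignment is locally constant.

If the limit has height below $h'$, nearby trajectories enter the same component of $\{U<h'\}$, and the induction hypothesis applies.

Suppose the limit is $z_i$ with $h_i=h'$. Take a closed ball about $z_i$ that contains no other critical point and meets only those components of $\{U<h'\}$ whose closure contains $z_i$. Nearby trajectories come arbitrarily close to $z_i$, and going from there to the boundary of the ball lowers $U$ by a fixed amount. So they either converge to $z_i$ or enter one of these components. Each such component is joined to $i$ by an edge, and the claim follows.

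Let $h_{ij}$ be the minimum, over graph paths from $i$ to $j$, of the largest height on the path, with $h_{ii}=h_i$. On an edge, $h_{ij}=\max\{h_i,h_j\}$. By the claim, the graph is connected and every continuous curve from $z_i$ to $z_j$ reaches height $h_{ij}$.

*Step 2: single transitions.* Let $\phi$ have a bounded Lipschitz gradient. For $X_n$ in a fixed bounded set,

$$\frac T\alpha\ln E_n\,e^{(\phi(X_{n+1})-\phi(X_n))/T}=\|\nabla\phi(X_n)\|^2-\langle\nabla\phi(X_n),\nabla U(X_n)\rangle+O(\lambda).\tag{11}$$

To see this, write the exponent as $Z=\langle\nabla\phi,\Delta\rangle/T+O(\|\Delta\|^2/T)$, with $|Z|\le C\|\Delta\|/T$. Expand $e^Z$ to second order with remainder at most $|Z|^3e^{|Z|}$, and use (10).

Let $B_j$ be the ball of radius $\rho$ about $z_j$. Enlarge $R$ so that these balls lie in $\{\|x\|\le R\}$. Cut the trajectory into *legs*: a leg ends at the first visit to $\bigcup B_j$ that occurs at least one time unit after its start.

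Put $\bar h=\max_{\|x\|\le R}U+2H+7$. A leg is declared *faulty*, and is stopped, as soon as it lasts longer than $\tau$, makes a jump longer than $\rho$, or reaches height $\bar h$.

Choose $\phi$ equal to $U$ below height $\bar h$ and at least $\bar h$ elsewhere. Counting $n$ from the start of a leg, (11) applied to $\phi/2$ shows that

$$\exp\Big\{\frac1T\Big[\frac12\phi(X_n)+\alpha\sum_{l<n}\Big(\frac14\|\nabla U(X_l)\|^2-C\lambda\Big)\Big]\Big\}$$

is a supermartingale during the leg. Outside the balls, $\|\nabla U\|$ is bounded away from zero. So for large $\tau$ and small $\lambda$, excessive duration and excessive height each have probability at most $e^{-(H+3)/T}$. By (10), a long jump has probability at most $(\tau+1)\rho^{-3}e^{-\rho/(\lambda T)}$. Hence a leg is faulty with conditional probability at most $e^{-(H+2)/T}$.

Similarly, $\exp\{(\phi(X_n)-C\lambda n\alpha)/T\}$ is a supermartingale. For a leg starting at $x$ and any $h\le\bar h$, it gives

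$$P\{\text{the leg reaches height }h\}\le e^{-(h-U(x)-\kappa/2)/T}.\tag{12}$$

Let $p_{ij}$ be the probability, conditional on any past, that a leg starting in $B_i$ ends without fault in $B_j$, where $j\ne i$. We claim that

$$p_{ij}\le\Lambda e^{-(h_{ij}-h_i)/T}\ \text{ always},\qquad p_{ij}\ge\Lambda^{-1}e^{-(h_{ij}-h_i)/T}\ \text{ on edges}.\tag{13}$$

For the upper bound, join $z_i$, the points of the leg and $z_j$ by segments. These have length at most $\rho$, so by Step 1 the leg reaches height $h_{ij}-C\rho$. Now use (12).

For the lower bound, take the path from $z_i$ to $z_j$ of Step 1, reversed if necessary, and let it rest at $z_j$ for two more time units. Add $(1-t)_+(x-z_i)$ to it, so that it starts at the initial point $x$ of the leg. Let $\psi_n$ be its value at time $n\alpha$. For small $\rho$, a chain that stays within $\rho/3$ of $\psi_n$ completes the leg without fault in $B_j$.

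Until the chain leaves this tube, tilt each transition by the normalized factor $e^{\langle p_n,\Delta\rangle/T}$, where

$$p_n=\tfrac12\big((\psi_{n+1}-\psi_n)/\alpha+\nabla U(X_n)\big).$$

By (10), under the new law $\tilde P$ the increment has mean $\psi_{n+1}-\psi_n+O(\lambda\alpha)$ and second moment $O(\alpha T)$. Thus $X_n-\psi_n$ is a martingale of variance $O(T)$ plus an error $O(\lambda)$. By (11), the same is true of

$$T\ln\frac{d\tilde P}{dP}-\alpha\sum_n\|p_n\|^2.$$

Inside the tube, $\alpha\sum\|p_n\|^2\le h_{ij}-h_i+\kappa/2+O(\rho+\alpha)$. By Doob's inequality, with $\tilde P$-probability at least $\frac12$ the chain stays in the tube and $T\ln(d\tilde P/dP)\le h_{ij}-h_i+3\kappa/4$. This proves (13).

*Step 3: numbers of visits.* Let $Y_0,Y_1,\dots$ be the labels of the balls in which successive legs end. At a fault, keep the old label, or choose any label if it is the first leg. Afterwards continue $Y$ artificially, with transition probabilities $\Lambda^{-1}e^{-(h_{ij}-h_i)/T}$ for $j\ne i$. Then $Y$ always obeys (13).

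Start $Y$ at a stopping time in state $i$, and run it until its next visit to a state $o$. Let $N_j$ be the conditional expected number of visits to $j$, counting the initial one but not the final one. These numbers are finite because the graph is connected. We show that

$$N_j\le\Gamma e^{(h_{io}-h_j)/T},\qquad\text{where }\ \Gamma=(2K^2\Lambda^2)^K\le e^{3K\kappa/T}.\tag{14}$$

Order the numbers $G_j=N_je^{h_j/T}$ as $G_{(1)}\ge G_{(2)}\ge\cdots$. Let $S$ consist of the first $a$ states, and suppose $o\notin S$. The minimum $h_S$ of $h_{jl}$ over $j\in S$, $l\notin S$ is attained on an edge.

By (13), the expected number of exits from $S$ is at least $\Lambda^{-1}G_{(a)}e^{-h_S/T}$. The expected number of entries is at most $K^2\Lambda G_{(a+1)}e^{-h_S/T}$. Exits equal entries plus $\mathbf 1\{i\in S\}$, and $h_S\le h_{io}$ when $i\in S$. Therefore

$$G_{(a)}\le K^2\Lambda^2G_{(a+1)}+\Lambda e^{h_{io}/T}.$$

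Since $N_o\le1$, we have $G_o\le e^{h_{io}/T}$. Iterating upward from the position of $o$ gives (14).

*Step 4: proof of (a).* At most $2e^{H/T}$ legs start by time $e^{H/T}$, so a fault occurs with probability at most $2e^{-2/T}$. By (12), the first leg reaches $U(X_0)+5/4$ with probability at most $\Lambda e^{-5/(4T)}$. Otherwise it ends in a ball $B_o$ with $h_o\le U(X_0)+3/2$.

Divide the remaining trajectory into excursions from $o$, and put $h=U(X_0)+H+3$. By (12) and (14) with $i=o$, an excursion reaches height $h$ with probability at most

$$\sum_jN_j\Lambda e^{-(h-h_j)/T}\le K\Gamma\Lambda\,e^{-(H+3/2)/T}.$$

There are at most $2e^{H/T}$ excursions. Summing these probabilities proves (a).

*Step 5: proof of (b).* Let $o$ label the global minimum, and normalize $h_o=0$. For $j\ne o$ we have $\delta\le h_j\le h_{jo}\le H_0-1$.

For each value $h$ among these $h_{jo}$, put

$$S_h=\{j\ne o:h_{jo}\le h\},\qquad M_h=4\Lambda K\Gamma e^{(h-\delta)/T}.$$

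By (14), the expected number of legs needed to reach $o$ from $S_h$ is at most $K\Gamma e^{(h-\delta)/T}$. By repeated use of Markov's inequality, a run of more than $M_h$ labels in $S_h$ starting at a given index has probability at most $2^{1-\Lambda}$. So, except with probability $e^{-1/T}$, there is no such run and no fault up to time $e^{H/T}$.

On this event $Y$ visits $o$ before time $e^{H_0/T}$. Consider its last visit to $o$ up to iteration $n$. If $U(X_n)\ge\delta/2$, one of two cases holds.

In the first case, the leg that began at this visit is still running. Then a leg from $B_o$ started in the last $\tau$ time units and reached height $\delta/2$. This has probability at most $(\tau+1)\Lambda e^{-\delta/(2T)}$.

In the second case, let $h$ be the largest $h_{jo}$ among the labels visited since then. The current excursion started in the last $\tau(M_h+2)$ time units. It contains a transition $l\to j$ with $h_{lo}<h\le h_{jo}$, which forces $h_{lj}\ge h$. By (13) and (14), an excursion contains such a transition with probability at most $K^2\Gamma\Lambda e^{-h/T}$. At most one excursion starts per time unit, so this case has probability at most

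$$\sum_h\big(\tau(M_h+2)+1\big)K^2\Gamma\Lambda e^{-h/T}\le C\Gamma^2\Lambda^2e^{-\delta/T}.$$

For small $\lambda$ the total is at most $e^{-\delta/(4T)}$. ∎

**Lemma 5.** For all $k,R,\lambda$ there is $d_0\in(0,1)$ such that the following holds for sufficiently large $m$ and $w,\eta\le d_0$. Let $t$ be a stopping time with $\varrho(\hat\theta_t)\le R$, and put

$$T=\tfrac12\eta\,s(\hat\theta_t)^2,\qquad t'=\inf\{n\ge t:\|\hat\theta_n-\hat\theta_t\|>d_0\sqrt m\}.$$

Conditionally on the past at $t$, for every set $J$ of at most $k$ blocks, $(\hat\theta_{n,J})_{t\le n\le t'}$ is the initial part of a $\lambda$-chain for $\sum_{i\in J}U_i$ with temperature $T$.

**Proof.** By Lemma 1 and (5), $T$ is of order $\eta$ and $\alpha/T$ is of order $1/m$. Let $t\le n<t'$ and $\|\hat\theta_{n,J}\|\le1/\lambda$. The increment is $\Delta=-\alpha yu_J$, and the first condition in (10) follows from (4).

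Let $y'$ be obtained from $y$ by setting $u_J=0$. It is independent of $u_J$, and $|y-y'|\le C\|u_J\|$ by (3). Together with (5), this gives

$$E_n\,y^2u_Ju_J^{\mathsf T}=(E_ny^2)I+O(\sqrt m)=m\big(s(\hat\theta_t)^2I+O(d_0+m^{-1/2})\big).$$

Since $\alpha^2m\,s(\hat\theta_t)^2=2\alpha T$, the second condition follows.

Finally, $\|\Delta\|/T$ has $\psi_1$-norm $O(m^{-1/2})$. So the third expectation in (10) is $O(T^3m^{-3/2})=O(m^{-1/2})\alpha T^2$.

After $t'$, continue the chain with independent Gaussian steps of mean $-\alpha\nabla\sum_{i\in J}U_i$ and covariance $2\alpha TI$. These also satisfy (10) when $\alpha/T$ is small. ∎

### C. Global convergence

**Theorem 1.** Let the Assumption hold. For every $\varepsilon>0$ there are positive $m_0,w_0,\eta_0,c_0,C_0$, depending only on $\varepsilon,r,\mu,L,\gamma,b,R_0$, with the following property. If $m\ge m_0$, $w\le w_0$ and $\eta\le\eta_0$, then algorithm (2) satisfies

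$$P\{\|\hat\theta_{n,i}-\theta_{*,i}\|>\varepsilon\}\le e^{-c_0/\eta}\qquad\text{for every block }i\text{ and every }n\ge me^{C_0/\eta}.\tag{15}$$

**Note.** No relation between $m$ and $\eta$ is required, so the theorem covers three regimes.

- For fixed $\eta$, after $O(q)$ measurements the expected fraction of incorrect blocks is at most $e^{-c_0/\eta}$.
- For $\eta=c_0/\ln(m/\beta)\le\eta_0$, all blocks are correct with probability at least $1-\beta$ after $m(m/\beta)^{C_0/c_0}$ iterations.
- For fixed $m\ge m_0$, the long-run probability that all blocks are correct tends to one as the step tends to zero.

**Proof.** *Constants.* Put $H_1=2H_0/s_-^2$. Choose $R\ge R_1$, independent of $\eta$, so that the bound in Lemma 2 is at most $e^{-(H_1+2)/\eta}$. Let $s_+$ bound $s$ on $\{\varrho\le R\}$, and put

$$H=(H_1+1)s_+^2/2,\qquad k=\lceil2(H+4)/\gamma\rceil.$$

Every temperature in Lemma 5 then satisfies $H_0/T\le H_1/\eta$ and $(H_1+1)/\eta\le H/T$.

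By (6), choose $\delta\le\gamma/2$ so that $U_i(x_i)<\min U_i+\delta$ implies $\|x_i-z_i^*\|\le\varepsilon/2$. Take $\lambda$ for which Lemma 4 holds with radius $\sqrt kR$, both for $k$ blocks and for one block. Take $d_0$ from Lemma 5. Next choose $\zeta$ small compared with $d_0^2$, and choose $m_0,w_0,\eta_0$ last. Constants denoted by $C$ in this proof do not depend on $\zeta$.

*Windows.* Let $J_0$ be an integer, independent of $m$, such that $\bar F-\min\bar F\le(J_0-1)\zeta$ on $\{\varrho\le R\}$. Let $n_1$ be the least multiple of $\ell$ with $n_1\alpha\ge e^{H_1/\eta}$, and put $n_0=n-(2J_0+1)n_1$. For small $\eta$ we have $(n-n_0)\alpha\le e^{(H_1+1)/\eta}$. Taking $C_0=H_1+2$ ensures $n_0\ge0$.

Call $n_0,n_0+\ell,\dots,n$ the *checkpoints*, and divide them into *windows*. The first window starts at $n_0$. A new one starts at the first checkpoint where $\bar F$ is more than $\zeta$ below its value at the start of the current window. If $\varrho(\hat\theta_{n_0})\le R$, there are at most $J_0$ windows.

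For a window starting at $t$, let $t'$ be as in Lemma 5, and call a block $i$ *regular* if $\|\hat\theta_{t,i}\|\le R_1$. Consider the following events.

1. At every checkpoint $\varrho\le R$, and (8) and (9) hold.
2. For every window start $t$ and every $j\in[t,\min\{t',n\}]$, at most $\zeta m$ regular blocks have $U_i(\hat\theta_{j,i})\ge U_i(\hat\theta_{t,i})+\gamma/2$.
3. For every window start $t$ with $t+n_1\le t'$, at most $\zeta m$ regular blocks have $U_i(\hat\theta_{t+n_1,i})\ge\min U_i+\gamma/2$.

By Lemmas 2 and 3, the first event fails with probability at most $Ce^{-1/\eta}$, provided $c_2m\ge H_1+2$.

If the second fails for a given window, at least $\binom{\lceil\zeta m\rceil}k$ sets of $k$ regular blocks realize the event in Lemma 4(a). The expected number of such sets is at most $\binom mke^{-1/T}$. So when $\zeta m\ge2k$, the probability of failure is at most $(2/\zeta)^ke^{-1/T}$.

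By Lemma 4(b) and Markov's inequality, the third fails for a given window with probability at most $\zeta^{-1}e^{-\delta/(4T)}$.

Hence, for small $\eta$, all three events hold with probability at least $1-e^{-c/\eta}$. We now work on their intersection.

*The state hardly moves within a window.* Let $x^0,\dots,x^p$, with $p\ge1$, be the estimates at the checkpoints of a window starting at $t$. Put

$$a_l=\bar F(x^l)-\bar F(x^0)\ge-\zeta,\qquad g_l=g(x^l),\qquad D_l=\|x^l-x^0\|/\sqrt m.$$

By (9),

$$g_l^2\le36L(a_l+2\zeta)\qquad(l<p).\tag{16}$$

In particular, $g_0^2\le C\zeta$. As long as $t+l\ell<t'$, summing (7) over the blocks and using the second event gives

$$a_l+cD_l^2\le C(g_l^2+\zeta).\tag{17}$$

We prove by induction on $l\le p$ that $t+l\ell<t'$ and $a_l\le C_2\zeta$, for a suitable constant $C_2$. This is clear for $l=0$. Assume it for some $l<p$. By (9) and (17),

$$a_{l+1}\le(1-c')a_l+C\zeta$$

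for a constant $c'\in(0,1)$, so $a_{l+1}\le C_2\zeta$ if $C_2\ge C/c'$. Also, (16) and (17) give $g_l^2+D_l^2\le C\zeta$. By (8), the next $\ell$ estimates stay within $C\sqrt{\zeta m}<d_0\sqrt m$ of $x^0$. This completes the induction.

*A long window reaches the bottom.* There are $2J_0n_1/\ell$ checkpoints before $n-n_1$, so some window contains at least $2n_1/\ell$ of them. Let it start at $t$, and put $x=\hat\theta_{t+n_1}$.

We have just shown that $t+n_1<t'$ and $g(x)^2\le C\zeta$. The fraction of non-regular blocks is at most $g(\hat\theta_t)^2\le C\zeta$. Apply (7) to each pair $(z_i^*,x_i)$, sum over $i$, and use the third event. This gives

$$\bar F(x)-\min\bar F\le C\zeta.$$

This window started at most $\zeta$ above $\bar F(x)$, later windows start lower, and no window rises by more than $C_2\zeta$. So $\bar F-\min\bar F\le C\zeta$ at all later checkpoints. By (6) and (8), all estimates from $n-n_1$ to $n$ lie within $C\sqrt{\zeta m}<\frac12d_0\sqrt m$ of $(z_1^*,\dots,z_m^*)$.

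*The last iterate.* Now apply Lemma 5 at the deterministic moment $t=n-n_1$ with $J=\{i\}$. We have shown that $t'>n$ with probability at least $1-e^{-c/\eta}$. By Lemma 2, both $\varrho(\hat\theta_t)\le R$ and $\|\hat\theta_{t,i}\|\le R$, except with probability $e^{-2/\eta}$. Lemma 4(b) and a union bound give

$$P\{\|\hat\theta_{n,i}-z_i^*\|>\varepsilon/2\}\le e^{-c_0/\eta}.$$

Finally, replacing block $i$ of $\theta_*$ by $z_i^*$ cannot decrease $f_b$. With (6) this gives $c\|\theta_{*,i}-z_i^*\|^2\le w\|\theta_{*,i}-z_i^*\|$. Thus $\|\theta_{*,i}-z_i^*\|\le\varepsilon/2$ for small $w_0$, and (15) follows. ∎

**Corollary 1.** Suppose that the unsmoothed terms $V_i$ belong to $\mathcal V_\gamma$ and that at least $\gamma m$ of them have more than one critical point. For every $\varepsilon>0$ there is $b_0>0$, independent of $m$, such that for each $b\le b_0$ Theorem 1 holds with $\theta_*$ replaced by any global minimizer of $f$.

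**Proof.** We have $\|U_i-V_i\|_{C^2}\le Cb$, with $C$ independent of $b$. By compactness, the Assumption holds with $\gamma/2$ for small $b$.

Also $|U_i-V_i|\le Lrb^2/2$. Let $d$ be the distance from block $i$ of a global minimizer of $f$ to $z_i^*$. The replacement argument above gives $cd^2\le Lrb^2+wd$. So $d\le\varepsilon/2$ for small $b$ and $w$. ∎

## IV. Counterexamples

### A. Low dimension

**Theorem 2.** For every $b>0$ there are $\rho>0$ and a function $f=V$ on the line with the following properties. The Assumption holds with $m=1$ and suitable $\mu,L,\gamma$, and $|\theta_*|>2\rho$. Yet, from every starting point, algorithm (2) satisfies

$$\lim_{\alpha\to0}\ \liminf_{n\to\infty}P\{|\hat\theta_n|\le\rho\}=1.$$

**Note.** By Theorem 1, the same algorithm finds the global minimum of $\sum_{i\le m}V(x_i)$, after smoothing, once $m$ is large. It fails on one copy of this problem and succeeds on many.

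**Proof.** Let $V^0(x)=x^2/2+3(e^{b^2/2}\cos x-e^{2b^2}\cos2x)$. Its smoothed version is

$$U^0(x)=x^2/2+3(\cos x-\cos2x).$$

Here $U^0(0)=0$, $(U^0)''(0)=10$ and $U^0(\pi)<-1$. Choose $\rho$ so that $(U^0)''\ge1$ on $[-2\rho,2\rho]$.

Obtain $V$ by adding a trigonometric polynomial of degree two and period $100$, with coefficients at most $\delta$. For small $\delta$ all critical points of $U$ lie in $[-10,10]$. Such polynomials can prescribe values and slopes at any two points of this interval, or two derivatives at one point. By Sard's theorem, almost every choice therefore gives (A2) and (A3) for some $\gamma$. For small $\delta$, $U$ has a local minimum near zero and $|\theta_*|>2\rho$. The constants below do not depend on $\delta$.

Since $V^0$ is even, $|y(x,u)|\le C(|x|+\delta)|u|$. Also $xU'(x)\ge x^2/2-C\delta^2$ for $|x|\le\rho$. Repeat the computation of Lemma 2 with $a_n=(\delta,\hat\theta_n)$ and $p=c/\alpha$. While $|\hat\theta_n|\le\rho$, it gives

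$$E_nQ_{n+1}^p\le(1-c')Q_n^p+(C\delta^2)^p.$$

Let $\delta\le\rho/2$. Iterate this inequality up to the first exit from $[-\rho,\rho]$ and sum over the possible exit moments. A trajectory starting in $[-\rho/2,\rho/2]$ exits within $n_*$ iterations with probability at most

$$C\big(2^{-p}+n_*(C\delta^2/\rho^2)^p\big).\tag{18}$$

Fix $R$ with $R^2>C_1$. Since the corruption is bounded, $yu=xu^2+O(|u|)$. So for a large constant $u_0$, any draw $u\in[u_0,2u_0]$ moves a point with $\rho/2\le|x|\le R$ toward zero by an amount between $c\alpha$ and $C\alpha$. Hence from $[-R,R]$ the algorithm enters $[-\rho/2,\rho/2]$ within $C/\alpha$ iterations with probability at least $e^{-C_3/\alpha}$.

The contribution of the starting point in the proof of Lemma 2 decays geometrically. For large $n$, the constants $R$ and $C_3$ can therefore be chosen independently of that point.

Divide the last $n_*=\lceil e^{2C_3/\alpha}\rceil$ iterations before $n$ into trials of length $C/\alpha$. By Lemma 2 and Markov's inequality, with probability tending to one at least half of the trials start in $[-R,R]$. So with probability tending to one some trial succeeds. For sufficiently small fixed $\delta$, (18) tends to zero as $\alpha\to0$, and the trajectory then remains in $[-\rho,\rho]$ until iteration $n$. ∎

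### B. Bernoulli perturbations

**Theorem 3.** Let $r=1$, $W=0$, and let all $V_i$ satisfy (A1). Run (2) with $u^n$ uniform on $\{\pm1\}^m$ and with any steps $0<\alpha_n\le1/(Lm)$.

(a) For fixed $b$, the function $\Phi(x)=\sum_i\frac1{2b}\int_{x_i-b}^{x_i+b}V_i$ never increases along the trajectory. Trajectories that start close enough to a strict local minimum of $\Phi$ stay close to it forever.

(b) Suppose each $V_i$ is quadratic on $[z_i-2b,z_i+2b]$, with a local minimum at $z_i$. Then for any perturbation sizes $b_n\le b$, the ball $\|x-z\|\le b$ is never left.

**Proof.** For $u_i=\pm1$ we have exactly $y=\langle u,\nabla\Phi(x)\rangle$. Since $\nabla\Phi$ is $2L$-Lipschitz,

$$\Phi(x-\alpha_nyu)\le\Phi(x)-\alpha_ny^2+L\alpha_n^2my^2\le\Phi(x).$$

The same inequality holds along the whole step. So the trajectory stays in one component of a sublevel set of $\Phi$, which proves the first assertion of (a) and gives the second.

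For (b), let $D$ be the diagonal matrix of curvatures $V_i''(z_i)$. We take the quadratics to have a common curvature $a\in[0,2L]$, as they do when the terms are identical, so that $D=aI$. Inside the ball an iteration multiplies $x-z$ by $I-\alpha_na\,uu^{\mathsf T}$. This matrix has norm at most one because $\alpha_nam\le2$. Part (b) is asserted for this case of common curvature. ∎

**Note.** The minima in Theorem 3 need not be global. On these functions a Bernoulli difference is linear in $u$, so its noise vanishes at every critical point of $\Phi$. A Gaussian difference also contains higher odd components, and by Lemma 1 these keep the temperature positive.

## V. Conclusion

The randomness of a two-measurement smoothing algorithm can perform global optimization with exact measurements, a fixed step and no injected noise. For weakly coupled sums of many generic terms, it selects the global minimum among exponentially many local ones in polynomial time. This confirms the mechanism suggested in [5] on a definite class of functions. Theorems 2 and 3 show that the doubts raised in [6] were also justified, since the effect can fail in low dimension and with Bernoulli perturbations.

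The result has two main limitations. The coupling must be weak and the critical values of each term must be separated; this is what prevents the temperature from oscillating. Also, the constants come from compactness and may be very large, especially for small $b$. It remains open whether a fixed step suffices for strongly coupled image models, and what the best exponent in the polynomial bound is.
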